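# A sharp threshold for the Wishart approximation of the kernel-based matrix distance in $k$-sample goodness-of-fit tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based tests for the equality of $k$ distributions can be derived from one $k\times k$ matrix distance. For a fixed kernel and a fixed number of samples, its null limit is a mixture of Wishart matrices. We determine how far this approximation extends when the number of samples, the dimension and the kernel all vary. Let $m$ be the smallest sample size, $r$ the effective rank of the centered kernel and $\kappa^2$ its kurtosis. We couple the whole matrix with the Wishart mixture so that the relative error in operator norm is at most $C\{\kappa\min(k,r)/m\}^{1/40}$, where $C$ is an absolute constant. The condition $\kappa\min(k,r)=o(m)$ is also necessary for the worst-case error to vanish. For a fixed square-integrable kernel, the approximation holds uniformly in $k$.

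**Keywords:** Goodness-of-fit, $k$-sample test, Matrix distance, Operator norm, Wishart distribution.

---

Distances between probability distributions are a standard tool for the multivariate Goodness-of-Fit (GoF) problem. When the distance is generated by a kernel, its empirical version is a degenerate $U$-statistic under the null hypothesis. Gretton et al. (2012) obtained the weighted chi-squared limit of the two-sample Maximum Mean Discrepancy (MMD), and Wei et al. (2026) removed the requirement of proportional sample sizes. For a scalar $U$-statistic, Huang et al. (2023) gave an error bound free of the dimension, and Huang and Orbanz (2024) gave lower bounds. Liu et al. (2026) found optimal rates in terms of the rank of the kernel.

For a fixed number $k$ of samples, scalar statistics were studied by Balogoun et al. (2018) and Henze and Jiménez-Gamero (2026), among others. Kim (2021) allowed $k$ to grow for the largest pairwise MMD, and Cai and Hu (2026) treated maxima of many degenerate $U$-statistics. Markatou and Saraceno (2024) collected all the comparisons in a *matrix distance*, whose eigenanalysis indicates how the samples differ. They derived a Wishart mixture as its null limit, assuming fixed $k$, a fixed trace-class kernel and proportional sample sizes.

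This article concerns the law of the entire matrix without these restrictions. We measure the error in operator norm, which controls all eigenvalues and all contrasts at once.

We make three contributions. First, we prove a finite-sample Wishart approximation that is uniform in the number of samples, their sizes, the dimension and the kernel. Second, we show that the resulting growth condition is necessary, with no logarithmic gap, and that higher moments can relax it by at most a logarithm. Third, for a fixed kernel, we obtain the limit uniformly in $k$ under square integrability alone.

Section 1 fixes the notation. Section 2 states the results and relates them to the $k$-sample tests and to earlier work. Section 3 discusses their limits, and the Appendix contains the proofs.

## 1 Kernel-based quadratic distances

Let $F$ be a distribution on an arbitrary sample space, and let $x,x'$ be independent with law $F$. Let $K\in L_2(F\otimes F)$ be a symmetric kernel whose integral operator is nonnegative definite. The quadratic distance generated by $K$ is unchanged when $K$ is replaced by the centered kernel
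$$H(y,z)=K(y,z)-\mathbb EK(y,x)-\mathbb EK(x,z)+\mathbb EK(x,x').$$
We assume $H\ne0$ and write $\lambda_1\ge\lambda_2\ge\dots\ge0$ for its eigenvalues in $L_2(F)$. Put
$$\sigma^2=\mathbb EH^2(x,x')=\sum_p\lambda_p^2,\qquad r=\frac{\sigma^2}{\lambda_1^2},\qquad \kappa=\frac{\{\mathbb EH^4(x,x')\}^{1/2}}{\sigma^2}.$$
We call $r\ge1$ the effective rank and $\kappa\ge1$ the moment ratio.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. For random matrices, define
$$d_{\rm op}(A,B)=\inf\mathbb E\|A-B\|=\sup_f|\mathbb Ef(A)-\mathbb Ef(B)|.$$
The infimum is over couplings, and the supremum is over functions that are 1-Lipschitz for the operator norm. The equality is the Kantorovich–Rubinstein duality.

## 2 Kernel-based matrix distance with many samples

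Throughout we work under $H_0:F_1=\dots=F_k=F$, with $k\ge2$. The observations $x_{ia}$, $1\le i\le k$, $1\le a\le n_i$, are independent with law $F$. Let $n=\sum_in_i$ and $m=\min_in_i\ge2$. The empirical matrix distance $\hat D$ of Markatou and Saraceno (2024) has entries
$$\hat D_{ij}=\frac1{n_in_j}\sum_{a,b}H(x_{ia},x_{jb})\quad(i\neq j),\qquad \hat D_{ii}=\frac1{n_i(n_i-1)}\sum_{a\ne b}H(x_{ia},x_{ib}).$$
We compare its standardized version with a centered Wishart mixture:
$$M=\big(\sqrt{n_in_j}\,\hat D_{ij}\big)_{i,j\le k},\qquad W=\sum_p\lambda_p(g_pg_p^\top-I_k).$$
Here the $g_p$ are independent $N(0,I_k)$ vectors, and the series converges in $L_2$. The scale of $W$ is
$$s=\sigma\sqrt k+\lambda_1k .$$

**Lemma 1.** *We have $\mathbb E\|W\|\asymp s$, and $\mathbb P(\|W\|>16ts)\le2e^{-t}$ for $t\ge1$.*

*Proof.* See Section A.1. ∎

By Jensen's inequality, two independent copies of $W$ are at expected distance at least $\mathbb E\|W\|$. An error $o(s)$ is therefore smaller than the random variation of the matrix. Our main result gives such an error.

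**Proposition 1.** *There is an absolute constant $C$ such that, for every $F$, $K$, $k$ and $n_1,\dots,n_k$ with*
$$\varepsilon:=\frac{\kappa\min(k,r)}{m}\le1,$$
*we have*
$$d_{\rm op}(M,W)\le C\,\varepsilon^{1/40}\,s .$$

*Proof.* See Section A.2. ∎

The condition $\varepsilon\to0$ cannot be weakened. Let $\Delta(k,m,r_0,\kappa_0)$ be the supremum of $d_{\rm op}(M,W)/s$ over all $(F,K)$ with $r\le r_0$ and $\kappa\le\kappa_0$, and over all sample sizes $n_i\ge m$.

**Proposition 2.** *Along any sequence of parameters with $k,m\ge2$, $r_0\ge1$ and $\kappa_0\ge12$,*
$$\Delta(k,m,r_0,\kappa_0)\to0\quad\text{if and only if}\quad\frac{\kappa_0\min(k,r_0)}m\to0 .$$

*Proof.* See Section A.3. ∎

For kernels of bounded kurtosis and unrestricted rank, the exact range is thus $k=o(m)$. In a balanced design this is $k=o(\sqrt n)$. The next result shows that no fixed number of further moments extends the range beyond order $m\log m$.

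**Proposition 3.** *There are absolute constants $a,k_0>0$ with the following property. Let $q\ge4$ be even, let $n_1=\dots=n_k=m$, and let $k\ge\max\{k_0,\,2qm\log(2k)\}$. Then there is a pair $(F,K)$ with $r=k$, $\kappa\le\sqrt3$ and $\mathbb EH^q\le(q-1)!!\,\sigma^q$ for which $d_{\rm op}(M,W)\ge as$.*

*Proof.* See Section A.4. ∎

**Example 1 (normal kernel).** Let $F=N(0,I_d)$ and $K(x,x')=\exp\{-|x-x'|^2/(2h^2)\}$ with $h^2\ge d$. A Gaussian integral gives
$$\mathbb E[Hx_jx_j']=\frac{(1+2/h^2)^{-d/2}}{h^2+2}\ge\frac1{3eh^2}.$$
Hence $\sigma\gtrsim\sqrt d/h^2$ by Bessel's inequality. Fact (F1) of Section A.6 gives $\|H\|_{L_4}\le4\|K-\mathbb EK\|_{L_4}\lesssim\sqrt d/h^2$, so $\kappa\lesssim1$. The Wishart approximation therefore holds whenever $k=o(m)$, uniformly in $d$ and in $h^2\ge d$.

### 2.1 $k$-Sample Tests

For a fixed kernel, no fourth moment and no restriction on $k$ are needed.

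**Proposition 4.** *Fix $F$ and $K$ with $0<\sigma<\infty$. Then*
$$\sup_{k\ge2}\ \sup_{n_1,\dots,n_k\ge m}\frac{d_{\rm op}(M,W)}{s}\longrightarrow0\qquad\text{as }m\to\infty .$$

*Proof.* See Section A.5. ∎

The earlier limits are special cases. Fix $k$, let $n_i/n\to\rho_i>0$, and put $V=\mathrm{diag}(1/\rho_i)$. Then $n\hat D$ converges in law to $V^{1/2}WV^{1/2}$, which gives the limit of $n\,\mathrm{tr}\,\hat D$. For $T_n=(k-1)\,\mathrm{tr}\,\hat D-2\sum_{i<j}\hat D_{ij}$, it gives
$$nT_n\xrightarrow{d}\sum_p\lambda_p\Big[\sum_{i<j}\Big(\frac{g_{pi}}{\sqrt{\rho_i}}-\frac{g_{pj}}{\sqrt{\rho_j}}\Big)^2-(k-1)\sum_i\frac1{\rho_i}\Big].$$
These are Propositions 3–5 of Markatou and Saraceno (2024), without the trace and continuity conditions. Two centering terms differ from those printed there. Since $\mathbb E\hat D=0$, each Wishart matrix must be centered by $V$, and the last sum must carry the factor $k-1$.

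In practice the kernel is centered at the pooled empirical distribution. This replaces $H(x,y)$ by $H(x,y)+b(x)+b(y)$ for a data-dependent function $b$. It adds $\bar b_i+\bar b_j$ to $\hat D_{ij}$, where $\bar b_i$ is the mean of $b$ over sample $i$. Let $\Pi$ be the projection orthogonal to $(\sqrt{n_1},\dots,\sqrt{n_k})^\top$. Then $\Pi M\Pi$ does not depend on the centering, so our upper bounds apply to this observable matrix and $\Pi W\Pi$.

In particular, there is a coupling under which, for each $\delta>0$, the following holds with probability at least $1-C\varepsilon^{1/40}/\delta$. Simultaneously for all contrasts $a$, that is, vectors with $\sum_ia_i=0$,
$$|a^\top\hat Da-u^\top Wu|\le\delta s|u|^2,\qquad u_i=a_i/\sqrt{n_i}.$$
On the same event, all ordered eigenvalues of $\Pi M\Pi$ and $\Pi W\Pi$ agree to within $\delta s$.

### 2.2 Matrix approximations in the literature

The closest quantitative result is that of Bailly et al. (2026), who bound the error of the Wishart approximation for scatter matrices of finite-dimensional group means. Minsker and Wei (2018) bound the norm of matrix-valued $U$-statistics. Brailovskaya and van Handel (2024) compare the spectrum of a sum of independent matrices with that of a Gaussian model. Proposition 1 couples the matrices themselves, and the dimension does not enter its bound.

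One could also apply a Euclidean Wasserstein central limit theorem to each row of $M$; see Zhai (2018) and Bonis (2020), and the refinements of Fang et al. (2026) and Ruan (2026). For isotropic summands of length $\sqrt k$, the resulting bound is of order $k/\sqrt m$ per row. Passing through the Frobenius norm then requires $k=o(\sqrt m)$ when $s\asymp\sigma\sqrt k$. To reach $k=o(m)$, we control every quadratic form of the row errors.

## 3 Discussion and Conclusions

Uniform validity of the Wishart approximation in operator norm is decided by the single quantity $\kappa\min(k,r)/m$. Two obstructions appear at the threshold. A rare feature may be absent from a positive fraction of the samples, or one observation may dominate a row of the matrix. The necessity is a worst-case statement, and particular distributions can behave better.

We do not claim that the exponent $1/40$ is optimal. Under higher moments, the range of $k$ between $m$ and $m\log m$ remains open. Finally, when $k\to\infty$ the bound concerns the scale $s$ of the matrix. It does not resolve the smaller fluctuations of a single eigenvalue or of a normalized trace.

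## Appendix A: Proofs

### A.1 Auxiliary lemmas

The quoted facts (F1)–(F5) are stated in Section A.6.

*Proof of Lemma 1.* For a unit vector $u$, the variable $u^\top Wu$ has the law of $\sum_p\lambda_p(g_{p1}^2-1)$. Take a $1/4$-net of the sphere with at most $9^k$ points, so that $\|W\|$ is at most twice the maximum of $|u^\top Wu|$ over the net. Applying (F3) with $y=4kt$ gives
$$\mathbb P(\|W\|>16ts)\le2\cdot9^ke^{-4kt}\le2e^{-t},$$
and hence $\mathbb E\|W\|\lesssim s$.

Conditioning on $g_1$ gives $\mathbb E\|W\|\ge\lambda_1(k-1)$. Since $\mathbb EW_{1j}^2\ge\sigma^2$ and $\mathbb EW_{1j}^4\lesssim\sigma^4$, we also have $\mathbb E\|W\|\ge k^{-1/2}\sum_j\mathbb E|W_{1j}|\gtrsim\sigma\sqrt k$. ∎

From now on $A$ denotes an arbitrary nonnegative definite matrix. Let $v$ be a centered vector with covariance $\Gamma$, let $v',v_1,v_2,\dots$ be independent copies, and put $y=N^{-1/2}\sum_{a\le N}v_a$. Expanding the square gives
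$$\operatorname{Var}(y^\top Ay)\le2\operatorname{tr}(A\Gamma A\Gamma)+N^{-1}\mathbb E(v^\top Av)^2. \tag{1}$$
For $y\sim N(0,\Gamma)$ the first term alone suffices. By the Cauchy–Schwarz inequality,
$$\mathbb E(v^\top Av)^2=\langle\mathbb Ev^{\otimes4},A\otimes A\rangle\le\{\mathbb E(v^\top v')^4\}^{1/2}\|A\|_F^2. \tag{2}$$

The next lemma uses the barrier method of Batson et al. (2012), as randomized by Srivastava and Vershynin (2013). Its potential is a weighted form of the one in Allen-Zhu et al. (2015).

**Lemma 2.** *Let $X$ have independent rows $\delta_1,\dots,\delta_N$, and let $0\prec\Sigma\preceq bI$. Suppose that for all $i$ and $A$,*
$$\mathbb E(\delta_i^\top A\delta_i-\operatorname{tr}A\Sigma)_+^2\le b\operatorname{tr}(A\Sigma A). \tag{3}$$
*Then $(\mathbb E\|X\|^4)^{1/2}\lesssim\operatorname{tr}\Sigma+Nb$.*

*Proof.* Put $\tau=\operatorname{tr}\Sigma$. For $S\succeq0$ define
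$$\Phi(S)=\min_{u>\|S\|}\big\{u+16\tau\operatorname{tr}[\Sigma(uI-S)^{-1}]\big\}.$$
The function $\Phi$ is monotone and satisfies $\Phi(S)\ge\|S\|$, $\Phi(0)=8\tau$ and $\Phi(S+tI)=\Phi(S)+t$.

Fix $S$, let $u$ be the minimizer, and put $R=(uI-S)^{-1}$. Stationarity says that $P=16\tau R\Sigma R$ has trace one. Hence $\operatorname{tr}\Sigma R\le(\tau\operatorname{tr}R\Sigma R)^{1/2}=1/4$.

Let $\delta$ be one of the rows, and let $D=\Phi(S+\delta\delta^\top)-\Phi(S)$, so that $0\le D\le|\delta|^2$. Consider the event $E=\{\delta^\top R\delta>1/2\}$.

Outside $E$, the value $u$ remains admissible, and the Sherman–Morrison formula gives $D\le2\delta^\top P\delta$. By (3), $\mathbb E(\delta^\top P\delta)^2\le4b^2$.

Applying (3) with $A=R$ and with $A=I$ gives $\mathbb P(E)\le b/\tau$ and $\mathbb E(|\delta|^2-\tau)_+^2\le b\tau$. Thus $\mathbb E|\delta|^21_E\le2b$ and $\mathbb E|\delta|^41_E\le4b\tau$. Altogether,
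$$\mathbb ED\le6b,\qquad\mathbb ED^2\le16b^2+4b\tau .$$

Now add the matrices $\delta_i\delta_i^\top$ one at a time. The increments are nonnegative and satisfy these bounds conditionally on the past. Therefore
$$\mathbb E\{\Phi(X^\top X)-8\tau\}^2\le N(16b^2+4b\tau)+36N^2b^2 .\qquad∎$$

Call a vector $\delta$ *$b$-regular* if $\mathbb E(\delta^\top A\delta-b\operatorname{tr}A)_+^2\le b^2\|A\|_F^2$ for all $A$. Taking $\Sigma=bI$, we see that an $N\times J$ matrix with independent $b$-regular rows satisfies
$$(\mathbb E\|X\|^4)^{1/4}\lesssim\sqrt{(N+J)b}. \tag{4}$$

The following proof uses Gaussian smoothing in the spirit of Bonis (2020). It expresses the error as a matrix to which (4) applies.

**Lemma 3.** *Let $X$ be $N\times J$ with rows $X_i=\sum_{a\le n_i}\xi_{ia}$. Suppose that the $\xi_{ia}$ are independent, centered, identically distributed within each row, and satisfy $|\xi_{ia}|\le\zeta\le1$. Suppose also that $\operatorname{Cov}X_i=\Gamma\preceq I$. If $G$ has independent $N(0,\Gamma)$ rows, then*
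$$d_{\rm op}(X,G)\lesssim\zeta^{1/3}\sqrt{N+J}.$$

*Proof.* By mollification, it suffices to consider a continuously differentiable 1-Lipschitz function $f$. Take $X$, $G$ and a standard Gaussian matrix $Z$ independent. For $0<t<1$ put
$$\eta=\zeta^{1/3},\qquad\theta=\sqrt t/\eta,\qquad X^t=\sqrt t\,X+\sqrt{1-t}\,G+\eta Z,$$
$$\ell(\xi,z)=\exp\{-\theta\xi^\top z-\theta^2|\xi|^2/2\},\qquad w(\xi,z)=\{1-\ell(\xi,z)\}/\theta .$$

Weighting by $\ell(\xi_{ia},Z_i)$ shifts the row $Z_i$ by $-\theta\xi_{ia}$, which removes $\xi_{ia}$ from $X^t$. Since $\xi_{ia}$ is centered,
$$\mathbb E[\xi_{ia}^\top\nabla_if(X^t)\,\ell(\xi_{ia},Z_i)]=0,$$
where $\nabla_i$ is the gradient in row $i$. Also, the centered Gaussian vector $G_i/\sqrt{1-t}-\Gamma Z_i/\eta$ is uncorrelated with $\sqrt{1-t}\,G_i+\eta Z_i$, so it is independent of $X^t$. These two facts give
$$\frac d{dt}\mathbb Ef(X^t)=\frac1{2\eta}\mathbb E\langle\nabla f(X^t),T\rangle,\qquad T_i=\sum_a\xi_{ia}w(\xi_{ia},Z_i)-\Gamma Z_i. \tag{5}$$
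The right side is at most $\mathbb E\|T\|/(2\eta)$ in absolute value, and the rows $T_i$ are independent.

Fix $i$ and write $z=Z_i$ and $\xi=\xi_{i1}$. Decompose $T_i=\nu+\mu(z)$, where $\mu(z)=n_i\mathbb E_\xi[\xi w]-\Gamma z$. Since $\theta\zeta\le1$, for each fixed $\xi$ we have
$$\mathbb E_zw=0,\qquad\mathbb E_zw^4\lesssim\zeta^4,\qquad\mathbb E_z\ell^4\lesssim1 .$$
Since $\Gamma\preceq I$, every scalar function $g$ and every $A$ satisfy
$$|n_i\mathbb E_\xi[\xi g(\xi)]|^2\le n_i\mathbb E_\xi g^2,\qquad n_i\mathbb E(\xi^\top A\xi)^2\le\zeta^2n_i\mathbb E|A\xi|^2\le\zeta^2\|A\|_F^2. \tag{6}$$
Let $Q=n_i\mathbb E_\xi[\xi\xi^\top w^2]$, a function of $z$. We claim that
$$\mathbb E\operatorname{tr}AQ\lesssim\zeta^2\operatorname{tr}A,\qquad\mathbb E\operatorname{tr}(AQAQ)\lesssim\zeta^4\|A\|_F^2,\qquad\operatorname{Var}(\operatorname{tr}AQ)\lesssim\zeta^4\|A\|_F^2. \tag{7}$$
The first two bounds follow by integrating over $z$ first. For the second we use
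$$\operatorname{tr}(AQAQ)=n_i^2\mathbb E_{\xi,\xi'}[(\xi^\top A\xi')^2w(\xi,z)^2w(\xi',z)^2].$$
For the third, note that $\nabla\operatorname{tr}AQ=2n_i\mathbb E_\xi[\xi(\xi^\top A\xi)w\ell]$, and apply (F1) and both parts of (6).

Given $z$, the vector $\nu$ is a sum of independent, identically distributed centered vectors, and $\operatorname{Cov}(\nu\mid z)\preceq Q$. Hence $\mathbb E(\nu^\top A\nu\mid z)\le\operatorname{tr}AQ$. By (1),
$$\operatorname{Var}(\nu^\top A\nu\mid z)\le2\operatorname{tr}(AQAQ)+16n_i\mathbb E_\xi[(\xi^\top A\xi)^2w^4].$$
With (6) and (7), this shows that $\nu$ is $C\zeta^2$-regular.

The vector $\mu(z)$ is centered. Its Jacobian is the symmetric matrix $B=-\theta n_i\mathbb E_\xi[\xi\xi^\top w]$, and (6) gives $B^2\preceq\theta^2Q$. Put $y=|A^{1/2}\mu(z)|$. Then $|\nabla y|^4\le\|A^{1/2}B^2A^{1/2}\|^2\le\theta^4\operatorname{tr}(AQAQ)$ almost everywhere. Apply (F1) to the coordinates of $A^{1/2}\mu$ and to $y$, and use (7):
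$$\mathbb Ey^2\lesssim\theta^2\zeta^2\operatorname{tr}A,\qquad\mathbb E(y-\mathbb Ey)^4\lesssim\theta^4\zeta^4\|A\|_F^2 .$$
As $y^2\le2\mathbb Ey^2+2(y-\mathbb Ey)^2$, the vector $\mu(z)$ is $C\theta^2\zeta^2$-regular.

By (4), $\mathbb E\|T\|\lesssim(\zeta/\eta)\sqrt{N+J}$. Integrating (5) and removing $\eta Z$ at both ends by (F2), we obtain
$$|\mathbb Ef(X)-\mathbb Ef(G)|\lesssim(\eta+\zeta/\eta^2)\sqrt{N+J}=2\zeta^{1/3}\sqrt{N+J}.\qquad∎$$

We next remove the bound on the summands. This requires a truncation whose remainder is small in every direction.

**Lemma 4.** *Let $v\in\mathbb R^J$ be centered and take finitely many values. Let $\Gamma$ be its covariance, and suppose that $\mathbb E(v^\top Av)^2\le\beta\|A\|_F^2$ for all $A$. Let $X$ have $N$ rows $n_i^{-1/2}\sum_{a\le n_i}v_{ia}$, where $n_i\ge m$ and the $v_{ia}$ are independent copies of $v$. Let $G$ have $N$ independent $N(0,\Gamma)$ rows, and put $c=\|\Gamma\|+\sqrt{\beta/m}$. Then*
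$$\mathbb E\|X\|^4+\mathbb E\|G\|^4\lesssim(N+J)^2c^2,\qquad d_{\rm op}(X,G)\lesssim\sqrt{N+J}\;c^{1/4}(\beta/m)^{1/8}.$$

*Proof.* By (1), the rows of $X$ and $G$ are $2c$-regular, so (4) gives the first claim. For the second, we may assume that $v\neq0$ and rescale so that $c=1$. Put $\omega=\beta/m\le1$ and $b=m\omega^{3/4}$.

We first find a function $v^{(1)}$ of $v$ such that
$$|v^{(1)}|^2\le b,\qquad\mathbb E(v-v^{(1)})(v-v^{(1)})^\top\preceq(\beta/b)I=\omega^{1/4}I. \tag{8}$$
Fix $B\succeq0$ with trace one. For $t>0$ let $B_t=B(B+tI)^{-1}$ and $q_t=v^\top B_tv$. The function $q_t$ is continuous and nonincreasing, and it tends to zero as $t\to\infty$. Diagonalizing $B$ shows that
$$|B_tv|^2\le q_t,\qquad(v-B_tv)^\top B(v-B_tv)\le tq_t .$$
If $q_t\le b$ for all $t$, let $v^{(1)}$ be the projection of $v$ on the range of $B$. Otherwise choose $t$ with $q_t=b$, and let $v^{(1)}=B_tv$; then $tq_t=tq_t^2/b\le b^{-1}\int_0^tq_u^2\,du$. In either case $|v^{(1)}|^2\le b$, and
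$$\mathbb E(v-v^{(1)})^\top B(v-v^{(1)})\le\frac1b\int_0^\infty\mathbb Eq_u^2\,du\le\frac\beta b\int_0^\infty\|B_u\|_F^2\,du=\frac\beta b .$$
The left side is convex in $v^{(1)}$ and linear in $B$. Both range over compact convex sets of finite dimension. By (F5), one choice of $v^{(1)}$ works for all $B$, which proves (8).

Now center $v^{(1)}$ and put $v^{(2)}=v-v^{(1)}$. Then
$$|v^{(1)}|\le2\sqrt b,\qquad\operatorname{Cov}v^{(2)}\preceq\omega^{1/4}I,\qquad\operatorname{Cov}v^{(1)}\preceq4I .$$
Split $X=X^{(1)}+X^{(2)}$ accordingly. Split $G=G^{(1)}+G^{(2)}$ using Gaussian rows with the joint covariance of $(v^{(1)},v^{(2)})$.

Lemma 3, applied to $X^{(1)}/2$ with $\zeta=\omega^{3/8}$, gives $d_{\rm op}(X^{(1)},G^{(1)})\lesssim\omega^{1/8}\sqrt{N+J}$.

For the remainders, $\mathbb E(v^{(1)\top}Av^{(1)})^2\le4b\,\mathbb E|Av^{(1)}|^2\le16b\|A\|_F^2$. Hence $\mathbb E(v^{(2)\top}Av^{(2)})^2\lesssim(\beta+b)\|A\|_F^2$. By (1), the rows of $X^{(2)}$ and $G^{(2)}$ are $C\omega^{1/4}$-regular. By (4), both matrices have expected norm $\lesssim\omega^{1/8}\sqrt{N+J}$. ∎

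### A.2 Proof of Proposition 1

**Step 1: reduction to finitely many values.** Let $H'$ be another centered nonnegative definite kernel, with matrices $M'$ and $W'$ built from the same $x_{ia}$ and $g_p$. Von Neumann's trace inequality gives $\sum_p(\lambda_p-\lambda_p')^2\le\|H-H'\|_{L_2}^2$. Computing the variances of the entries, we find
$$\mathbb E\|M-M'\|_F+\mathbb E\|W-W'\|_F\lesssim k\|H-H'\|_{L_2}. \tag{9}$$

As in Cai and Hu (2026), take $H'=\mathbb E[H\mid\mathcal F_j\otimes\mathcal F_j]$. Here the finite $\sigma$-fields $\mathcal F_j$ increase to a $\sigma$-field whose product with itself makes $H$ measurable. These kernels are centered and nonnegative definite. They converge to $H$ in $L_4$, so their parameters $\kappa$, $r$ and $s$ converge as well.

It therefore suffices to prove the bound when $\varepsilon\le2$, $\sigma=1$ and $H(x,y)=\phi(x)^\top\phi(y)$. Here $\phi$ is a centered, finitely valued vector with covariance $\Lambda=\mathrm{diag}(\lambda_p)\succ0$. Put $Y_i=n_i^{-1/2}\sum_a\phi(x_{ia})$, and let the $G_i$ be independent $N(0,\Lambda)$ vectors. Then
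$$M_{ij}=Y_i^\top Y_j,\quad W_{ij}=G_i^\top G_j\quad(i\ne j),\qquad W_{ii}=|G_i|^2-\operatorname{tr}\Lambda .$$
With $c_0=1+k\lambda_1^2=1+k/r$, we have
$$\sqrt{kc_0}\le s,\qquad\kappa k/m\le\varepsilon c_0,\qquad\kappa/m\le\varepsilon. \tag{10}$$

**Step 2: moments.** By (2), $\mathbb E(\phi^\top A\phi)^2\le\kappa\|A\|_F^2$. For an independent copy $\phi'$, we thus have
$$\mathbb E(\phi^\top\Lambda\phi)^2\le\kappa,\qquad\mathbb E(\phi^\top\Lambda\phi')^4=\|(\Lambda^{1/2})^{\otimes4}\,\mathbb E\phi^{\otimes4}\|_F^2\le\lambda_1^4\kappa^2. \tag{11}$$
Let $\psi,\psi_1,\dots,\psi_N$ be independent, each distributed either as $\phi$ or as $N(0,\Lambda)$, with $N\ge m-1$. For $u=N^{-1/2}\sum_a\psi_a$, we have $\mathbb E(\psi^\top u)^2=1$ and
$$\mathbb E(\psi^\top u)^4\le3\mathbb E(\psi^\top\Lambda\psi)^2+N^{-1}\max_a\mathbb E(\psi^\top\psi_a)^4\le9\kappa+9\kappa^2/N\lesssim\kappa. \tag{12}$$

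Let $U$ have at most $k$ independent rows $U_j$, each equal to $Y_j$ or $G_j$. Conditionally on $U$, inequality (2) shows that Lemma 4 applies to $v=U\phi$ with
$$\Gamma=U\Lambda U^\top,\qquad\beta=\{\mathbb E[(v^\top v')^4\mid U]\}^{1/2}.$$
We claim that
$$\mathbb E\beta/m\lesssim\varepsilon c_0^2,\qquad\mathbb Ec^2\lesssim c_0^2. \tag{13}$$

Regard $\chi_j=(U_j^\top\phi)(U_j^\top\phi')$ as independent random elements of the space $L_4$ of functions of $(\phi,\phi')$. Their common mean is $\phi^\top\Lambda\phi'$. Moreover $\beta=\|\sum_j\chi_j\|_{L_4}^2$ and $\|\chi_j\|_{L_4}^2=\mathbb E_\phi(U_j^\top\phi)^4$. By (F4), (11) and (12),
$$\mathbb E\beta\lesssim k^2\lambda_1^2\kappa+k\kappa=\kappa kc_0 .$$
With (10), this gives the first part of (13).

The rows $\delta$ of $U\Lambda^{1/2}$ have covariance $\Sigma=\Lambda^2$, whose trace is one. By (1),
$$\operatorname{Var}(\delta^\top A\delta)\le2\operatorname{tr}(A\Sigma A\Sigma)+\frac\kappa m\operatorname{tr}(A\Lambda A\Lambda)\le\Big(2\lambda_1^2+\frac\kappa m\Big)\operatorname{tr}(A\Sigma A).$$
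Lemma 2 gives $(\mathbb E\|\Gamma\|^2)^{1/2}\lesssim1+k\lambda_1^2+k\kappa/m\lesssim c_0$. This completes the proof of (13).

**Step 3: many samples.** Let $L=\lceil\varepsilon^{-1/10}\rceil$, and suppose that $k>L$. Partition $\{1,\dots,k\}$ into $L$ blocks of size at most $2k/L$. Write $M=M^{\rm out}+M^{\rm in}+M^{\rm diag}$. The three terms contain the entries between different blocks, the off-diagonal entries within blocks, and the diagonal. Decompose $W$ in the same way.

*Between blocks.* Replace the $Y_i$ by the $G_i$ one block at a time. For a block $\mathcal I$, condition on the matrix $U$ of current vectors outside $\mathcal I$. Only the rectangular matrix with rows $UY_i$, $i\in\mathcal I$, and its transpose change. Placing a matrix and its transpose in these positions preserves its operator norm. By Lemma 4, Hölder's inequality and (13), each replacement changes the expectation of a 1-Lipschitz function by at most
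$$C\sqrt k\,(\mathbb Ec^2)^{1/8}(\mathbb E\beta/m)^{1/8}\lesssim\varepsilon^{1/8}s .$$
Hence $d_{\rm op}(M^{\rm out},W^{\rm out})\lesssim L\varepsilon^{1/8}s$.

*Within blocks.* Let $S$ be a uniformly random subset of $\{1,\dots,k\}$, with coordinate projection $P_S$. Then $M^{\rm in}=4\mathbb E_S[P_SM^{\rm in}P_{S^c}]$. For fixed $S$, the norm of the matrix in brackets is the largest of the $L$ norms
$$\big\|(Y_i^\top Y_j)_{i\in\mathcal I\cap S,\ j\in\mathcal I\setminus S}\big\| .$$
By Lemma 4 and (13), each has fourth moment $\lesssim(k/L)^2c_0^2$. Bounding the maximum by the sum of fourth powers gives $\mathbb E\|M^{\rm in}\|\lesssim L^{-1/4}s$. The same argument applies to $W^{\rm in}$.

*Diagonal.* The nonzero terms in the expansion of $\mathbb EM_{ii}^4$ correspond to loopless multigraphs with four edges and minimum degree at least two.

- On four vertices, there are two disjoint double edges or a cycle. The expectations are $1$ and $\sum_p\lambda_p^4\le1$.
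- On three vertices, the expectations are $\mathbb E(\phi^\top\Lambda\phi)^2\le\kappa$ and $\mathbb E[(\phi^\top\phi')^2\phi^\top\Lambda\phi']\le\kappa(\sum_p\lambda_p^4)^{1/2}\le\kappa$.
- On two vertices, the expectation is $\kappa^2$.

Thus $\mathbb EM_{ii}^4\lesssim1+\kappa/m+\kappa^2/m^2\lesssim1$. Also $\mathbb EW_{ii}^4\lesssim1$. Both diagonal parts therefore have expected norm $\lesssim k^{1/4}\le L^{-1/4}s$.

Adding the three contributions,
$$d_{\rm op}(M,W)\lesssim(L\varepsilon^{1/8}+L^{-1/4})s\lesssim\varepsilon^{1/40}s .$$

**Step 4: few samples.** Suppose that $k\le L$. Here we use Lindeberg's replacement method, which Huang et al. (2023) applied in the scalar case. Let $\tilde M$ be obtained from $M$ by replacing all the $\phi(x_{ia})$ with independent $N(0,\Lambda)$ vectors, and let $G_i$ be the normalized sum of these vectors in sample $i$.

The matrices $\tilde M$ and $W$ agree off the diagonal. On the diagonal, $\tilde M_{ii}=|G_i|^2-S_i$, where $S_i$ is the trace of the unbiased sample covariance in sample $i$. Since $S_i$ has mean $\operatorname{tr}\Lambda$ and variance $2\sigma^2/(n_i-1)$,
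$$\mathbb E\|\tilde M-W\|\le\sigma\sqrt{2k/(m-1)}. \tag{14}$$
By (10), this is $\lesssim\sqrt{k\varepsilon}$.

For a 1-Lipschitz function $f$, let $f_\eta(B)=\mathbb Ef(B+\eta Z)$, where $Z$ is a standard Gaussian $k\times k$ matrix. Then $|f_\eta-f|\le2\eta\sqrt k$. Gaussian integration by parts bounds the third derivative of $f_\eta$ in a direction $D$ by $C\eta^{-2}\|D\|_F^3$.

Replace the vectors one at a time. The matrix is affine in the vector $\psi$ being replaced. If $\psi$ belongs to sample $i$, the linear part $D$ is supported on row and column $i$. Its entries are $n_i^{-1/2}\psi^\top u_j$ for $j\ne i$ and $2(n_i-1)^{-1/2}\psi^\top u_i$ on the diagonal, with each $u_j$ as in (12). Hence
$$\mathbb E\|D\|_F^3\le(\mathbb E\|D\|_F^2\,\mathbb E\|D\|_F^4)^{1/2}\lesssim\sqrt\kappa\,(k/n_i)^{3/2}.$$
The Taylor terms of order at most two cancel, because the two laws of $\psi$ have the same mean and covariance. Summing over all observations,
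$$d_{\rm op}(M,\tilde M)\lesssim\eta\sqrt k+\eta^{-2}k^{5/2}\varepsilon^{1/2}.$$
Take $\eta=k^{2/3}\varepsilon^{1/6}$. Since $k\le L$, we have $\eta\lesssim\varepsilon^{1/10}$. Together with (14), this gives $d_{\rm op}(M,W)\lesssim\varepsilon^{1/10}s$. ∎

### A.3 Proof of Proposition 2

Sufficiency follows from Proposition 1. For necessity, pass to a subsequence on which $\kappa_0\min(k,r_0)/m\ge\alpha$ for some $\alpha\in(0,1]$. Put
$$t=\max(1,\alpha m/\kappa_0)\le\min(k,r_0).$$
Along a further subsequence, $k/t$ either tends to infinity or is bounded. In each case we give an example in which $d_{\rm op}(M,W)/s$ stays away from zero.

We take $n_i=m$, the linear kernel, and observations distributed as a centered vector $\phi$. We use the bound $\mathbb E(z^\top z')^4\le9d^2$ for independent $z,z'\sim N(0,I_d)$.

**Case 1: $k/t\to\infty$.** Let $p=4/(\kappa_0t)\le1/3$. Let $\psi$ equal $\pm p^{-1/2}$ with probability $p/2$ each, and zero otherwise. With an independent $z\sim N(0,I_k)$, put
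$$\phi=\big(\psi,\ \{(t-1)/k\}^{1/4}z\big).$$
Then $\lambda_1=1$, $r=\sigma^2=t\le r_0$ and $s\le2k$. Moreover,
$$\kappa\le\frac{2/p+6(t-1)}t\le\frac{\kappa_0}2+6\le\kappa_0 .$$
By Lemma 1 and (14), the coordinates $z$ contribute matrices of expected norm $O(\sqrt{tk})=o(k)$ to $M$ and to $W$.

In a given sample, all values of $\psi$ vanish with probability $(1-p)^m\ge e^{-2mp}\ge e^{-8/\alpha}=:2\gamma$. Let $f(B)$ be the smallest operator norm of a submatrix formed by $\lceil\gamma k\rceil$ rows of $B$. This function is 1-Lipschitz. By the law of large numbers, $f(M)/k\to0$ in probability.

On the other hand, $\|W-g_1g_1^\top\|/k\to0$ in probability. Choose $a>0$ with $\mathbb P(|g_{11}|<a)=\gamma/4$. With probability tending to one, at most $\gamma k/2$ coordinates of $g_1$ are smaller than $a$ in modulus. On this event, $f(g_1g_1^\top)\ge a^2\gamma k/2$. Hence under any coupling, $\|M-W\|\ge a^2\gamma k/4$ with probability tending to one.

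**Case 2: $k/t$ is bounded.** Fix a large $R\ge1$, and let $d=\lfloor t\rfloor$ and $p=\alpha/(4R^2km)$. Let $\psi=\sqrt{Rm}$ with probability $p$, and $\psi=1$ otherwise. With an independent $z\sim N(0,I_d)$, put $\phi=d^{-1/4}\psi z$.

Then $r=d\le r_0$ and $\sigma=\mathbb E\psi^2\in[1,2]$. Also $s\le b\sqrt k$, where $b$ depends only on the bound for $k/t$. Since $k\ge\alpha m/\kappa_0$,
$$\kappa\le3\mathbb E\psi^4\le3\Big(1+\frac{\alpha m}{4k}\Big)\le3+\frac{3\kappa_0}4\le\kappa_0 .$$

Given all the $\psi_{ia}$, we have $Y_i=d^{-1/4}\tau_iz_i$. Here the $z_i$ are independent standard Gaussian vectors and $\tau_i^2=m^{-1}\sum_a\psi_{ia}^2\ge1$. With probability at least $kmp/2=\alpha/(8R^2)$, some $\tau_i^2$ is at least $R$. For the first such $i$,
$$\|M\|^2\ge\frac Rd\sum_{j\ne i}(z_i^\top z_j)^2 .$$
The sum is distributed as a product of independent $\chi^2_d$ and $\chi^2_{k-1}$ variables. The median of $\chi_j^2$ is at least $j/3$, so
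$$\mathbb P(\|M\|\ge\sqrt{Rk}/5)\ge\alpha/(32R^2).$$

For $f(B)=(\|B\|-\sqrt{Rk}/10)_+$, this gives $\mathbb Ef(M)\ge\alpha R^{-3/2}\sqrt k/320$. When $\sqrt R\ge160b$, Lemma 1 gives
$$\mathbb Ef(W)\le32b\sqrt k\,e^{-\sqrt R/(160b)}.$$
For a sufficiently large fixed $R$, the difference is at least a positive constant times $s$. ∎

### A.4 Proof of Proposition 3

We use the polynomial construction of $q$-wise independent variables, which goes back to Joffe (1974). Take a field of characteristic two whose size lies in $[k,2k)$. Evaluate a uniformly random polynomial of degree less than $q$ at $k$ distinct points, and convert one bit of each value into a sign. This gives a vector $x\in\{-1,1\}^k$ with $q$-wise independent symmetric coordinates and at most $(2k)^q$ possible values.

Let $K(x,y)=x^\top y/\sqrt k$. Then $\sigma=1$, $r=k$ and $s=2\sqrt k$. The moments of $H$ up to order $q$ equal those of a normalized sum of independent signs, which gives the stated moment bounds. The matrix $M$ takes at most $(2k)^{qkm}\le e^{k^2/2}$ values.

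Now $W=(GG^\top-kI)/\sqrt k$ for a standard Gaussian $k\times k$ matrix $G$. Let $G'$ consist of the first $j=\lfloor k/4\rfloor$ rows of $G$, and let $G''$ consist of the others. By (F2), $G'G'^\top\succeq(k/16)I$ with probability at least $1-e^{-k/32}$. Given such a $G'$, the block $G''G'^\top/\sqrt k$ of $W$ is a Gaussian vector with covariance at least $I/16$. Its dimension is $N=j(k-j)\ge k^2/8$ for large $k$.

An operator-norm ball of radius $b\sqrt k$ confines this block to a Euclidean ball of radius $bk$. Multiplying the maximal density by the volume, we see that this ball has conditional probability at most
$$\Big(\frac4{\sqrt{2\pi}}\Big)^N\Big(bk\sqrt{\frac{2\pi e}N}\Big)^N\le(4b\sqrt{8e})^N\le e^{-k^2}$$
for a small absolute constant $b$. By a union bound, $W$ is at distance at least $b\sqrt k$ from every value of $M$ with probability at least $1-e^{-k/32}-e^{-k^2/2}$. This exceeds $1/2$ for large $k$, so $d_{\rm op}(M,W)\ge bs/4$. ∎

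### A.5 Proof of Proposition 4

The kernels $H'$ of Step 1 in Section A.2 are bounded, and they converge to $H$ in $L_2$ even if $\kappa=\infty$. Fix a nonzero one, with parameters $\kappa'$ and $r'$. Its scale is at most $2\sigma k$, while $s\ge\lambda_1k$. By (9) and Proposition 1, for $m\ge\kappa'r'$,
$$\frac{d_{\rm op}(M,W)}s\lesssim\frac{\|H-H'\|_{L_2}}{\lambda_1}+\frac\sigma{\lambda_1}\Big(\frac{\kappa'r'}m\Big)^{1/40}.$$
The right side does not depend on $k$ or on the individual sample sizes. Let $m\to\infty$, and then let $H'\to H$. ∎

### A.6 Results quoted from the literature

**(F1)** For a standard Gaussian vector $z$ and a locally Lipschitz function $g$, we have $\operatorname{Var}g(z)\le\mathbb E|\nabla g(z)|^2$ and $\mathbb E\{g(z)-\mathbb Eg(z)\}^4\lesssim\mathbb E|\nabla g(z)|^4$. These are the Gaussian Poincaré inequality and its $L_4$ form (Pisier, 1986).

**(F2)** A standard Gaussian $N\times J$ matrix has expected norm at most $\sqrt N+\sqrt J$. If $N\le J$, its smallest singular value is at least $\sqrt J-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

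**(F3)** For $y>0$, $\mathbb P\{|\sum_p\lambda_p(g_{p1}^2-1)|>2\sigma\sqrt y+2\lambda_1y\}\le2e^{-y}$ (Laurent and Massart, 2000, Lemma 1).

**(F4)** Independent centered random elements $\chi_j$ of an $L_4$ space satisfy $\mathbb E\|\sum_j\chi_j\|_{L_4}^2\lesssim\sum_j\mathbb E\|\chi_j\|_{L_4}^2$ (Ledoux and Talagrand, 1991, Chapter 9).

**(F5)** Let $g(u,v)$ be continuous on a product of compact convex sets, convex in $u$ and concave in $v$. Then $\min_u\max_vg=\max_v\min_ug$ (Sion, 1958).
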